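# STATISTICAL AND COMPUTATIONAL LIMITS OF SPARSE FACTOR REGRESSION FOR BLOCK-WISE MISSING DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods for block-wise missing data rest on the expectation that incomplete records improve prediction. We determine how much they can help in a Gaussian factor regression model with white noise, very sparse loadings, a fixed number of sources and factors, and missing patterns independent of the data. Suppose the factors have strength of order $\theta\ge1$, and source $k$ has $s_k$ relevant features among $p_k\ge s_k^{2+\gamma}$. Let it be observed on $n_k$ subjects, let $m_k$ be its smallest overlap with any source, and put $d_k=s_k\log p_k/\theta$. Once every $n_k$ exceeds a multiple of $1+d_k$ and every pair of sources overlaps, the minimax excess prediction risk has order $1/\min_k m_k+\sum_k d_k/(\theta n_k)$. No complete subject is needed. A polynomial-time method attains this bound with $d_k/(\theta n_k)$ replaced by $d_k/m_k$ for each source observed fewer than about $d_k^2$ times. Under the bipartite planted clique conjecture, and when $d_k$ grows polynomially, both this threshold and the larger term are optimal up to logarithms. We also treat imputation for equally sized sources that load on all factors and are connected by growing overlaps. Under the same assumptions and up to logarithms, it is consistent in polynomial time exactly when every source is joined, through overlaps of size $d=d_k$, to a source observed $d^2$ times.

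**Key words and phrases:** Block-wise missing data, computational lower bound, factor model, imputation, minimax rate, planted clique, screening.

## 1. Introduction

A factor regression summarizes many correlated predictors by a few latent variables and predicts the response from these. When most predictors are noise, the relevant ones must be found first. This search is the high-dimensional part of the problem, and its difficulty depends on which variables are available to guide it.

Work on factor regression with complete data includes Stock and Watson (2002), Bair et al. (2006), Bing et al. (2021), and Giglio, Xiu and Zhang (2023). Stock and Watson (2002) regress on principal components, and Bing et al. (2021) give finite-sample risk bounds for such predictors. Bair et al. (2006) first screen the features against the response, as in the sure screening of Fan and Lv (2008). Giglio, Xiu and Zhang (2023) repeat the screening in order to find weak factors.

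In multi-source studies, however, many subjects lack entire sources. Zhang, Tang and Qu (2020) address this by screening, imputing the missing blocks from a factor model, and regressing on the estimated factors. Their aim is to use every observed record. Yet their rates depend on the number of complete subjects, and they leave the case without such subjects open.

Later work relaxes the design. Bai and Ng (2021) and Xiong and Pelger (2023) study factor models for incomplete panels. Zheng and Tang (2024), Liu, Tian and Tang (2026), and Zheng, De and Kunisky (2026) align estimates from overlapping blocks, and the last paper also gives lower bounds for rank-one detection. These papers do not involve a search for relevant features. Yu et al. (2020), Xue and Qu (2021), and Risebrow and Berrett (2026) treat sparse linear regression without exploiting a factor structure. To our knowledge, the best possible use of incomplete records in the model that combines screening with factors has not been determined.

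We determine it for a Gaussian version of that model, both with and without a limit on computation. There are three findings. The computational lower bounds assume the bipartite planted clique conjecture and polynomial growth of $d_k$, and are tight up to logarithms.

1. *Statistically, very little overlap is needed.* The high-dimensional part of the risk is divided by the marginal sample size of each source. Overlap enters only through a parametric term (Theorem 1).
2. *Efficient methods cannot always collect this gain.* Until a source has about $d_k^2$ records, its contribution to the best polynomial-time risk is $d_k/m_k$, however many unpaired records it has (Theorems 2 and 3). Complete data show no polynomial gap in the sample size needed for consistency, so that gap is created by the missing blocks.
3. *Tractable imputation spreads along overlaps.* Suppose all sources load on all factors and have equal size. A source with about $d^2$ records can be learned alone, and a learned source unlocks any source with which it shares about $d$ subjects. If this process misses a source, no polynomial-time imputation is uniformly consistent (Theorems 4 and 5).

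Quadratic computational thresholds are known for sparse principal components and canonical correlations (Berthet and Rigollet (2013); Gao, Ma and Zhou (2017)). Verchand et al. (2026) find computational gaps caused by nonignorable missingness. The closest result to ours is that of Azar and Nadler (2024), who give a low-degree lower bound for a sparse Gaussian mixture with few labels. They treat one direction of constant strength and resolve finer constants than we do. We treat missing covariates, several factors of any strength $\theta\ge1$, and general designs, and we obtain rates by reduction. Our hard instance is a source that helps only in combination with another. Ma and Narayanan (2026) observe empirically that unpaired data do not reduce this kind of error.

Section 2 sets out the model. Section 3 gives the methods and theorems, Section 4 works through three designs, and Section 5 discusses limitations. The Supplementary Material below contains all proofs.

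## 2. Background

### 2.1. Data structure

There are $n$ independent subjects and $K$ sources, and source $k$ is a vector $x^{(k)}\in\mathbb R^{p_k}$. For subject $i$, we observe the response and the sources in a nonrandom set $S_i$. Patterns drawn independently of the data are covered by conditioning. Define
$$n_{kl}=\#\{i:k,l\in S_i\},\qquad n_k=n_{kk},\qquad m_k=\min_{1\le l\le K}n_{kl},\qquad m=\min_km_k .$$
For $K\ge2$, let $\bar m$ be the largest $t$ such that the graph with edges $\{kl:n_{kl}\ge t\}$ is connected. For $K\ge3$, both $m$ and $\bar m$ can be large when no subject is complete.

### 2.2. Sparse factor regression model

We assume
$$x^{(k)}=\Lambda_kw+e^{(k)}\quad(k=1,\dots,K),\qquad y=\alpha^\top w+\varepsilon, \tag{2.1}$$
where $w\sim N(0,I_r)$, $e^{(k)}\sim N(0,I_{p_k})$, and $\varepsilon\sim N(0,\sigma^2)$ are independent, and $\operatorname{var}(y)\le1$. Write $x$ and $\Lambda$ for the stacked predictors and loadings.

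The numbers $K$, $r\ge2$, $\kappa\ge2$, and $\gamma>0$ are fixed, and constants $C,c,C_0,c_0$ depend only on them. The numbers $\theta\ge1$, $s_k\ge r$, and $p_k\ge s_k^{2+\gamma}$ are otherwise arbitrary. We treat $r,\kappa,\theta$, and $s_k$ as known. Consider the following conditions.

**(C1)** $\Lambda_k$ has at most $s_k$ nonzero rows.

**(C2)** The nonzero eigenvalues of each $\Lambda_k^\top\Lambda_k$ lie in $[\theta/\kappa,\kappa\theta]$, and those of $\Lambda^\top\Lambda$ are at least $\theta/\kappa$.

**(C3)** Every $\Lambda_k$ has rank $r$.

Let $\mathcal P$ be the class of models satisfying (C1) and (C2), which allows shared and source-specific factors. Let $\mathcal P_0$ be the subclass satisfying (C3) as well. The complexity of source $k$ is
$$d_k=s_k\log p_k/\theta .$$
Loadings of constant size give $d_k\asymp\log p_k$, while many small loadings make $d_k$ large.

For a new subject, let $f^*(x)=E(y\mid x)$. The excess risk of a predictor $\hat f$, which need not be linear, is $R(\hat f)=E\{\hat f(x)-f^*(x)\}^2$. An imputation rule gives a value $\hat x^{(k)}(x^{(O)})$ for each nonempty set $O$ of observed sources and each $k\notin O$. Its risk is
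$$R_{\rm imp}=\max_{k,O}\ \theta^{-1}E\big\|\hat x^{(k)}(x^{(O)})-E(x^{(k)}\mid x^{(O)})\big\|^2 .$$
Both expectations include the training data. For either risk, the rule that returns zero has worst-case risk of order one.

### 2.3. Computational hypothesis

Consider testing whether an $N_1\times N_2$ matrix of independent fair bits has had a uniformly located $q_1\times q_2$ submatrix overwritten with ones.

**Hypothesis BPC** (Brennan and Bresler (2020, Conjecture 2.3)). *Along any sequence in which $N_1,N_2\to\infty$ are polynomially related, $q_1=o(\sqrt{N_1})$, and $q_2=o(\sqrt{N_2})$, no randomized polynomial-time test has both error probabilities tending to zero.*

As is usual for reductions to Gaussian models, algorithms may use real arithmetic, Gaussian random numbers, and tuning parameters that depend on the problem size. A polynomial-time rule must be both trained and evaluated in polynomial time. Only Theorems 3 and 5 use BPC. They also need the following growth condition on a source $k$.

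**(C4)** $p_k\to\infty$ and, for some fixed $c_1>0$, $s_k/\theta\ge p_k^{c_1}$ and $n,p_1,\dots,p_K\le p_k^{1/c_1}$.

## 3. Proposed Method

### 3.1. Compressing a source

Put $M=\operatorname{cov}(x)/\theta$, $A=\Lambda\Lambda^\top/\theta=M-I/\theta$, and $g=\operatorname{cov}(x,y)/\sqrt\theta$. Divide the subjects of each missing pattern into two halves of nearly equal size. Within a half, estimate each block $M_{kl}$ and $g_k$ by the corresponding average over the subjects for whom it is observed, and set $\hat A=\hat M-I/\theta$. An empty average is zero.

Let $T_k$ keep the $s_k$ rows of largest Euclidean norm in a matrix or vector and set the rest to zero. For a $p_k\times r$ matrix $Y$, let $\operatorname{orth}_k(Y)$ be a $p_k\times r$ matrix with orthonormal columns, supported on the retained rows, whose span contains the columns of $T_k(Y)$.

To compress source $k$, use the first half to choose a set $J$ of $s_k$ features by one of two rules.

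- *Variance ranking* takes the largest diagonal entries of $\hat A_{kk}$.
- *Exhaustive search* maximizes the sum of the $r$ largest eigenvalues of $(\hat A_{kk})_{JJ}$.

Let $U_k^0$ hold the $r$ leading eigenvectors of $(\hat A_{kk})_{JJ}$, padded with zeros, and set
$$\hat U_k=\operatorname{orth}_k(\hat A_{kk}U_k^0). \tag{3.1}$$
The compressed source is $\hat U_k^\top x^{(k)}\in\mathbb R^r$. This step follows the sparse principal component methods of Johnstone and Lu (2009), Ma (2013), and Cai, Ma and Wu (2013).

For a sufficiently large constant $C_0$, call source $k$ a *seed* if
$$n_k\ge C_0\big\{1+(s_k/\theta+s_k^2/\theta^2)\log(n_kp_k)\big\}. \tag{3.2}$$
Under (C4), the threshold has order $d_k^2/\log p_k$.

### 3.2. Prediction and implementation

A feature can be uncorrelated with $y$ and still be needed, because it measures a nuisance factor that contaminates another source. Screening against $y$ cannot find such a feature. We therefore screen against $y$, form a score, screen against that score, and repeat.

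**Implementation: prediction by repeated screening**

1. Compress a chosen set $\mathcal E$ of sources using the first half. In the remaining steps, $x$ denotes the predictors after compression.
2. Compute $\hat M$ and $\hat g$ from the second half. Let $T$ apply $T_k$ to each block $k\notin\mathcal E$ and leave the other blocks unchanged.
3. Set $v_0=T(\hat g)$ and $v_{j+1}=T(\hat Mv_j)$ for $j=0,\dots,r-1$.
4. Let $\hat c$ minimize $\|\sum_{j=0}^{r-1}c_jv_{j+1}-v_0\|$ over $\|c\|\le(1+2\kappa)^r$, to within $1/n$.
5. Let $\hat b$ be the projection of $\sum_{j=0}^{r-1}\hat c_jv_j$ on the ball of radius $\sqrt{2\kappa}$. Predict by $\hat f(x)=\hat b^\top x/\sqrt\theta$.

Steps 3 and 4 are a thresholded form of the minimal residual method (Paige and Saunders (1975)), and are related to sparse partial least squares (Chun and Keleş (2010)). They do not require $\hat M$ to be positive semidefinite.

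The *exhaustive version* compresses every source by exhaustive search. The *fast version* compresses only the seeds, by variance ranking, and runs in polynomial time.

### 3.3. Theoretical properties

Let $R^*=\inf_{\hat f}\sup_{\mathcal P}R(\hat f)$, where the infimum is over all predictors.

**Theorem 1.** *The following hold for every design.*

(i) $R^*\ge c\big\{\min(1,1/m)+\theta^{-1}\sum_k\min(1,d_k/n_k)\big\}$.

(ii) *If $n_k\le c_0d_k$ for some $k$, then $R^*\ge c$.*

(iii) *If $m\ge1$ and $n_k\ge C_0(1+d_k)$ for all $k$, then*
$$R^*\asymp\frac1m+\sum_{k=1}^K\frac{d_k}{\theta n_k},$$
*and the exhaustive version attains this rate.*

Thus, when the marginal samples are large enough, any overlaps that tend to infinity give consistency, whatever the dimensions. The next two theorems show that polynomial-time methods behave differently.

**Theorem 2.** *For every design, the fast version satisfies*
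$$\sup_{\mathcal P}R(\hat f)\le C\Big\{\frac1m+\sum_{k\ \text{a seed}}\frac{d_k}{\theta n_k}+\sum_{k\ \text{not a seed}}\frac{d_k}{m_k}\Big\}. \tag{3.3}$$

**Theorem 3.** *Assume BPC. Suppose source $k$ satisfies* (C4) *and $n_k=o(d_k^2/\log^4p_k)$. Then no polynomial-time predictor satisfies*
$$\sup_{\mathcal P}R(\hat f)=o\Big(\min\Big\{1,\frac{d_k}{m_k\log^2p_k}\Big\}\Big).$$

By Theorem 1, the first two terms of (3.3) are unavoidable for any method. By Theorem 3, the third is unavoidable in polynomial time, apart from logarithms in the rate and in the seed threshold. With loadings of constant size, $\theta\asymp s_k$, a source is a seed once $n_k\ge C\log(n_kp_k)$. If this holds for every source, the fast version is minimax rate optimal.

The lower bounds use sources that do not load on every factor. Under (C3), discarding all sources but $k$ costs at most $\alpha^\top(I+\Lambda_k^\top\Lambda_k)^{-1}\alpha\le\kappa/\theta$. Theorem 2 for that single source then gives risk $C\{1/\theta+(1+d_k)/n_k\}$. Hence, over $\mathcal P_0$ with $\theta\to\infty$, consistent prediction needs no overlap. The demanding task in that class is imputation.

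### 3.4. Imputation without complete subjects

Let $K\ge2$. Call sources $k$ and $l$ *linked* if $n_{kl}\ge C_0\{d_k+d_l+\log(en)\}$. The procedure has three stages.

First, compress each seed by variance ranking. Whenever an uncompressed source $k$ is linked to a compressed source $l$, set $U_k^0=\operatorname{orth}_k(\hat A_{kl}\hat U_l)$ and apply (3.1). This stage uses only the first half. The overlap serves to start source $k$, and (3.1) then uses its whole half-sample.

Second, align the sources along a spanning tree whose edges all have $n_{kl}\ge\bar m$, in the spirit of Zheng and Tang (2024). Let $\tilde A$ be the estimate $\hat A$ computed from the compressed second half. Take $G_1=\tilde A_{11}^{1/2}$ at the root, and $G_k=\tilde A_{kl}(G_l^\top)^{-1}$ when $l$ is the parent of $k$. Put $\hat\Lambda_k=\sqrt\theta\,\hat U_kG_k$.

Third, impute by
$$\hat x^{(k)}=\hat\Lambda_k(I+\hat\Lambda_O^\top\hat\Lambda_O)^{-1}\hat\Lambda_O^\top x^{(O)}. \tag{3.4}$$
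This is the formula of Zhang, Tang and Qu (2020) with Bayes shrinkage. Return zero if the matrix in (3.4) is undefined or has operator norm above $2\kappa$.

**Theorem 4.** *If every source is a seed or is joined to one by a path of links, this polynomial-time procedure satisfies*
$$\sup_{\mathcal P_0}R_{\rm imp}\le C\Big(\frac1{\bar m}+\sum_{k=1}^K\frac{d_k}{n_k}\Big).$$
*If every source is instead compressed by exhaustive search, the bound holds for every design.*

**Theorem 5.** *Assume BPC. Let $s_k=s$ and $p_k=p$ for all $k$, write $d=d_k$, and assume* (C4). *Suppose a nonempty set $\mathcal U$ of sources satisfies*
$$n_k=o(d^2/\log^4p)\quad(k\in\mathcal U),\qquad n_{kl}=o(d/\log^2p)\quad(k\in\mathcal U,\ l\notin\mathcal U).$$
*Then no polynomial-time imputation rule has $\sup_{\mathcal P_0}R_{\rm imp}\to0$.*

The sources not reached from a seed form such a set $\mathcal U$, up to logarithms in the two thresholds. When $\bar m\to\infty$, Theorems 4 and 5 therefore characterize polynomial-time consistency to this precision. Theorem 5 covers every iterative imputation scheme run for polynomially many steps, whatever its starting value, provided that value is computed in polynomial time.

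## 4. Examples

In this section, all sources have the same $s$ and $p$, and we assume (C4) and BPC.

### 4.1. Design I: two sources

Let each source be observed on $N$ subjects, of whom $m\ge1$ have both. Table 1 gives the worst-case excess risks.

Table 1. Prediction rates in Design I, ignoring logarithms.

| Marginal sample size | Best predictor | Best polynomial-time predictor |
|---|---|---|
| $N\ll d$ | $1$ | $1$ |
| $d\ll N\ll d^2$ | $1/m+d/(\theta N)$ | $\min(1,d/m)$ |
| $N\gg d^2$ | $1/m+d/(\theta N)$ | $1/m+d/(\theta N)$ |

In the middle row, the polynomial-time rate is already attained from the complete cases alone. For $N=d^{3/2}$ and $m=d^{1/2}$, the minimax risk has order $d^{-1/2}$, but no polynomial-time predictor is uniformly consistent. With complete data, $m=N$, both columns tend to zero once $N\gg d$.

### 4.2. Design II: three sources observed in pairs

Let each of the three pairs of sources be observed on $n/3$ subjects. No subject is complete, but all $n_{kl}$ have order $n$. The rates in Theorems 1–3 are the same as for $n$ complete subjects.

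### 4.3. Design III: a chain of sources

Let each source be observed $d^{3/2}$ times, and let only neighbors in a chain overlap, on $d^{5/4}$ subjects. No polynomial-time imputation is uniformly consistent over $\mathcal P_0$. Now add $d^{5/2}$ subjects measured on the first source only. Every source can then be imputed consistently in polynomial time, including those that share no subject with the first. If one overlap is reduced to $d^{1/2}$, each side of it needs its own seed. Exhaustive search is consistent in all three cases.

## 5. Discussion

Jointly observed subjects have two roles. They reveal how the factors of different sources are related, which takes few subjects. They also let one source guide the search for relevant features in another, which takes about $d_k$ subjects. The minimax risk reflects only the first role, so a study planned from it may have too little overlap for any efficient method.

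Our results concern worst-case risk under Gaussian white noise, with known tuning parameters and with missingness independent of the data. The last assumption is stronger than Zhang, Tang and Qu (2020) intend for their method. The computational bounds are conditional on BPC and leave logarithmic gaps. Denser loadings, growing $K$ or $r$, and a version of Theorem 5 for unequal sources remain open. We have not studied numerical performance.

## Supplementary Material

Norms are Euclidean or operator norms unless marked otherwise. If $n_{kl}\ge2^{K+1}$, each half contains at least $n_{kl}/4$ subjects with both sources. Our procedures have bounded risk, so in proving upper bounds we may assume this for every pair used.

### S1. Deviation bounds

Let $\Delta_{kl}$ be the largest norm of a submatrix of $\hat M_{kl}-M_{kl}$ with at most $2s_k$ rows and $2s_l$ columns. Define $\Delta_{k0}$ in the same way from $\hat g_k-g_k$, and put $d_0=0$. For a compressed source, no restriction is placed on the coordinates.

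**Lemma 1.** *Suppose $\|\Lambda_k\|^2\le\kappa\theta$ for all $k$, and the block is estimated from $N$ subjects. For $t\ge0$, put $z^2=(1+d_k+d_l+t)/N$. With probability at least $1-Ce^{-t}$, we have $\Delta_{kl}\le C(z+z^2)$. Hence*
$$E\min(1,\Delta_{kl}^2)\le C(1+d_k+d_l)/N. \tag{S.1}$$
*For a source compressed using independent data, its $d_k$ may be replaced by zero.*

*Proof.* An $N\times j$ standard Gaussian matrix $Z$ satisfies, with probability at least $1-2e^{-t}$,
$$\|Z\|\le\sqrt N+\sqrt j+\sqrt{2t},\qquad \|Z^\top Z/N-I\|\le C\big\{\sqrt{(j+t)/N}+(j+t)/N\big\};$$
see Vershynin (2012, Corollary 5.35). Let $W$ and $E_k$ be the factor and noise matrices. Then $\theta(\hat M_{kl}-M_{kl})$ equals
$$\Lambda_k\Big(\frac{W^\top W}N-I\Big)\Lambda_l^\top+\frac{\Lambda_kW^\top E_l+E_k^\top W\Lambda_l^\top}{N}+\Big(\frac{E_k^\top E_l}N-1_{\{k=l\}}I\Big).$$
The first term has norm at most $C\theta(z+z^2)$. For the others, take a union bound over supports, and put $D=1+t+s_k\log p_k+s_l\log p_l\le\theta Nz^2$. The last term contributes at most $C(\sqrt{D/N}+D/N)\le C\theta(z+z^2)$.

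Given $W$, the coordinates of $E_l$ in an orthonormal basis of the column space of $W$ form a standard Gaussian matrix with at most $r$ rows. The same is true of $E_k$. The middle term therefore contributes at most $C\sqrt\theta\,\|W\|\sqrt D/N\le C\theta(z+z^2)$.

For $\Delta_{k0}$, append the standardized $\varepsilon$ to $w$ and regard $\sqrt\theta y$ as a noiseless feature. A compressed source follows (2.1) in dimension $r$, so it needs no union bound. Integrating the tail gives (S.1). ∎

We also use a standard thresholding inequality. If $Y^*$ has at most $s_k$ nonzero rows, then
$$\|T_k(Y)-Y^*\|_F\le2\max_{|I|\le2s_k}\|(Y-Y^*)_I\|_F, \tag{S.2}$$
where the subscript keeps the rows in $I$. Indeed, let $I$ be the union of the retained rows and the support of $Y^*$. Since $T_k(Y)$ is a best $s_k$-row approximation to $Y_I$, it is at least as close to $Y_I$ as $Y^*$ is.

### S2. Accuracy of compression

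Let $V_k$ be an orthonormal basis of the column space of $\Lambda_k$. Define $\operatorname{err}_k(U)=\|(I-UU^\top)V_k\|$, taken to be zero if $\Lambda_k=0$.

**Lemma 2.** *Let $U$ be $p_l\times r$, with orthonormal columns, at most $s_l$ nonzero rows, and $\operatorname{err}_l(U)\le1/2$. If $l=k$ or* (C3) *holds, then $\operatorname{err}_k\{\operatorname{orth}_k(\hat A_{kl}U)\}\le4\kappa\sqrt r\,\Delta_{kl}$.*

*Proof.* In either case, $A_{kl}=V_kDV_l^\top$ with $D$ square and $\|D^{-1}\|\le\kappa$. The matrix $V_l^\top U$ has full row rank and smallest singular value at least $\sqrt3/2$. Hence $V_k=A_{kl}UF$ for some $F$ with $\|F\|\le2\kappa$. By (S.2),
$$\|T_k(\hat A_{kl}U)-A_{kl}U\|_F\le2\sqrt r\,\Delta_{kl}.$$
So $V_k$ is within $4\kappa\sqrt r\Delta_{kl}$ of $T_k(\hat A_{kl}U)F$, whose columns lie in the span of $\operatorname{orth}_k(\hat A_{kl}U)$. ∎

Lemma 2 is deterministic, so $U$ may depend on the same data as $\hat A_{kl}$.

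**Lemma 3.** *Suppose $k$ is a seed and variance ranking is used, or $n_k\ge C_0(1+d_k)$ and exhaustive search is used. With probability at least $1-C/n_k$,*
$$\operatorname{err}_k(\hat U_k)\le4\kappa\sqrt r\,\Delta_{kk}\le(2K\kappa^2)^{-1/2}.$$

*Proof.* Let $N\ge n_k/4$ be the size of the half-sample. Apply Lemma 1 with $t$ a small multiple of $N$. For large $C_0$, it makes $\Delta_{kk}$ smaller than any prescribed constant with probability at least $1-C/n_k$.

Put $\zeta=\|(\Lambda_k)_{J^c}\|_F^2/\theta$. The matrix $(\hat A_{kk})_{JJ}$, padded with zeros, is within $\Delta_{kk}+2\sqrt{\kappa\zeta}$ of $A_{kk}$. By Weyl's inequality, its part orthogonal to $U_k^0$ has norm at most $\Delta_{kk}$. Therefore
$$\operatorname{err}_k(U_k^0)\le\kappa\|(I-U_k^0U_k^{0\top})A_{kk}\|\le2\kappa(\Delta_{kk}+\sqrt{\kappa\zeta}).$$
By Lemma 2, it remains to make $\zeta$ smaller than a prescribed constant.

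For exhaustive search, the criterion at any $J$ is within $r\Delta_{kk}$ of $\operatorname{tr}(A_{kk})_{JJ}$. Comparison with a set containing the true support gives $\zeta\le2r\Delta_{kk}$.

For variance ranking, put $\ell=\log(n_kp_k)$ and $u=\sqrt{\ell/N}+\ell/N$. Let $\lambda_j$ and $e_j$ be the loading and noise column of feature $j$, and let $P_W$ project on the column space of $W$. With probability at least $1-C/n_k$, for all $j$,
$$W^\top W\succeq NI/2,\qquad\|P_We_j\|^2\le C\ell,\qquad\big|\|e_j\|^2/N-1\big|\le Cu .$$
Since $2\lambda_j^\top W^\top e_j\ge-\|W\lambda_j\|^2/2-2\|P_We_j\|^2$, feature $j$ has mean square at least $1+\|\lambda_j\|^2/4-Cu$. A null feature has mean square at most $1+Cu$. If a nonnull feature $j$ is omitted, then $J$ contains a null feature, and so $\|\lambda_j\|^2\le Cu$. Thus $\zeta\le Cs_ku/\theta\le C/\sqrt{C_0}$ by (3.2), with $C$ not depending on $C_0$. ∎

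### S3. Proof of Theorem 2 and the upper bound in Theorem 1

Consider the event on which Lemma 3 holds for all $k\in\mathcal E$. Its complement has probability at most $C/m$, and the conditional risk is always bounded because $\|\hat b\|\le\sqrt{2\kappa}$. Condition on a first half in this event.

*Cost of compression.* The compressed data follow (2.1) with loadings $\tilde\Lambda$ satisfying
$$\tilde\Lambda^\top\tilde\Lambda=\Lambda^\top\Lambda-H,\qquad H=\sum_{k\in\mathcal E}\Lambda_k^\top(I-\hat U_k\hat U_k^\top)\Lambda_k .$$
Here $0\preceq H\preceq\Lambda^\top\Lambda$ and $\|H\|\le\kappa\theta\sum_{k\in\mathcal E}\operatorname{err}_k^2(\hat U_k)\le\theta/(2\kappa)$. So $\tilde\Lambda^\top\tilde\Lambda$ has the same range as $\Lambda^\top\Lambda$, and its nonzero eigenvalues lie in $[\theta/(2\kappa),K\kappa\theta]$. Compression increases the Bayes risk by
$$\alpha^\top(I+\tilde\Lambda^\top\tilde\Lambda)^{-1}H(I+\Lambda^\top\Lambda)^{-1}\alpha\le\frac{2\kappa^2\|H\|}{\theta^2}\le\frac C\theta\sum_{k\in\mathcal E}\min(1,\Delta_{kk}^2).$$
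The first inequality holds because the range of $H$ lies in that common range. By (S.1), the expected increase is at most $C\sum_{k\in\mathcal E}(1+d_k)/(\theta n_k)$.

*Cost of estimation.* Now let $M$, $A$, and $g$ refer to the compressed model. Its regression function is $b^\top x/\sqrt\theta$, where $b=M^{-1}g$. A singular value decomposition of $\tilde\Lambda$ gives $\|b\|\le\sqrt{2\kappa}$. Let $\Delta$ be the sum of all $\Delta_{kl}$ and $\Delta_{k0}$ from the second half, and suppose $\Delta\le1$.

Each $M^jg$ lies in the range of $A$, and so has at most $s_k$ nonzero entries in block $k\notin\mathcal E$. By (S.2), $\|v_0-g\|\le2\Delta$ and
$$\|v_{j+1}-M^{j+1}g\|\le2\Delta\|v_j\|+2\|M\|\,\|v_j-M^jg\| .$$
Since $\|M\|\le K\kappa+1$, induction gives $\|v_j-M^jg\|\le C\Delta$ for $j\le r$.

Let $z_i\ge1/(2\kappa)$ be the eigenvalues of $M$ on the range of $A$; there are at most $r$. The polynomial
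$$q(z)=z^{-1}\Big\{1-\prod_i(1-z/z_i)\Big\}$$
has degree below $r$, has coefficients of $\ell_1$ norm at most $(1+2\kappa)^r$, and satisfies $Mq(M)g=g$. Hence the minimum in Step 4 is at most $C\Delta$.

It follows that $\tilde b=\sum_j\hat c_jM^jg$ satisfies $\|M(\tilde b-b)\|\le C\Delta+1/n$. As $\tilde b-b$ lies in the range of $A$, we get $\|\tilde b-b\|\le C(\Delta+1/n)$. Also $\|\sum_j\hat c_jv_j-\tilde b\|\le C\Delta$, and the projection in Step 5 cannot increase the distance to $b$. Whether or not $\Delta\le1$, we conclude that
$$(\hat b-b)^\top M(\hat b-b)\le C\{\min(1,\Delta^2)+n^{-2}\}.$$
By (S.1), the expectation is at most $C(1/m+\sum_{k\notin\mathcal E}d_k/m_k)$.

The excess risk is the sum of the two costs. Taking $\mathcal E$ to be the seeds proves Theorem 2. Taking $\mathcal E$ to be all sources proves the upper bound in Theorem 1(iii). ∎

### S4. Proof of the lower bounds in Theorem 1

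**A family with a nuisance factor.** Fix sources $k$ and $l$, possibly equal. Let $y,\nu,z$ be independent standard normal variables. For $|\delta|\le1/2$, put
$$h_1=(y+\nu)/\sqrt2,\qquad h_2=\delta\nu+\sqrt{1-\delta^2}\,z. \tag{S.3}$$
The first feature of source $l$ is $\sqrt\theta h_1$ plus noise. The features of source $k$ other than its first form a vector $x'=\lambda h_2+e'$, where $\|\lambda\|^2=\theta$ and $\lambda$ has at most $s_k-1$ nonzero entries. All remaining features are noise.

Take $w$ to contain an orthonormal basis of the span of $h_1$ and $h_2$. The nonzero eigenvalues of $\Lambda^\top\Lambda$ are then $\theta(1\pm\delta/\sqrt2)$, and the model lies in $\mathcal P$. The law of a record depends on $\delta$ only if the record contains both sources.

Let $u_1$ and $u_2$ be the standardized versions of the first feature of source $l$ and of $\lambda^\top x'$. Put $\rho=\theta/(1+\theta)\ge1/2$ and $\psi=\rho\delta/\sqrt2$. The correlations of $(y,u_1)$, $(y,u_2)$, and $(u_1,u_2)$ are $\sqrt{\rho/2}$, $0$, and $\psi$. The regression function $f_\delta$ therefore satisfies
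$$f_\delta=\sqrt{\rho/2}\ \frac{u_1-\psi u_2}{1-\psi^2},\qquad E_\delta(f_\delta-f_0)^2=\frac{\rho\psi^2}{2(1-\psi^2)}\ge\frac{\delta^2}{32}. \tag{S.4}$$

**The overlap term.** Choose $k,l$ with $n_{kl}=m$, fix $\lambda$, and compare $\pm\delta$, where $\delta=c/\sqrt{m+1}$. The correlation matrix of $(y,u_1,u_2)$ has eigenvalues above $1/5$, so one record has Kullback–Leibler divergence at most $C\delta^2$. For small $c$, the two joint laws $P_\pm$ of the training data and the new $x$ are within $1/4$ in total variation.

We have $|f_\delta-f_{-\delta}|\ge c\delta|u_2|$ and $P_\pm(|u_2|\ge1/2)>0.6$. The two risks of any predictor thus sum to at least
$$\tfrac12\int(f_\delta-f_{-\delta})^2\min(dP_+,dP_-)\ge c\delta^2 .$$
This gives the first term of (i).

**Set-up for the other bounds.** Drop the index $k$ from $s_k$ and $p_k$. If $n_k=0$, both remaining claims follow from the overlap term. If $n_k\ge1$ and $p$ is bounded, so is $d_k$; then the term for source $k$ in (i) follows likewise, and (ii) is vacuous for small $c_0$. So assume $n_k\ge1$ and that $p$ exceeds a large constant.

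Let $y$ equal a single factor on which only source $k$ loads. Reserve the first feature, and form $s$ disjoint groups of $q=\lfloor(p-1)/s\rfloor$ other features. To *plant* in a group means to give loading $a$ to one uniformly chosen member, independently across groups. Let $\mathbf w\in\mathbb R^{n_k+1}$ hold the factor values of the subjects with source $k$ and of the new subject. Put $\gamma'=\gamma/(2+\gamma)$, and suppose
$$a^2\le\gamma'\log p/(400n_k). \tag{S.5}$$

The event $\mathcal W=\{\|\mathbf w\|^2\le200n_k\}$ has probability at least $0.99$. Given $\mathbf w$, the likelihood ratio of a planted group against pure noise is an average of $q$ independent likelihood ratios. Its chi-square divergence is therefore at most $e^{a^2\|\mathbf w\|^2}/q$. On $\mathcal W$,
$$s\,e^{a^2\|\mathbf w\|^2}/q\le Cp^{-\gamma'/2}, \tag{S.6}$$
which is as small as we wish.

**Part (ii).** Plant in all $s$ groups, with $a^2=\theta/s$. Condition (S.5) holds if $c_0\le\gamma'/400$. By (S.6) and independence of the groups, the joint law of all responses and predictors is within $0.025$ in total variation of the law in which the predictors are pure noise.

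Under the latter law, the prediction is independent of the new response, so $E\min\{(\hat f-y)^2,4\}\ge E\min(y^2,4)>0.9$. Under the planted law, the mean squared error is thus at least $0.8$. The Bayes risk is $1/(1+\theta)\le1/2$, which proves (ii).

**The second term of (i).** Give the first feature loading $\sqrt\theta$, and plant in $s-1$ groups with $a^2=\min\{\theta/s,\gamma'\log p/(400n_k)\}$. The loading vector $\lambda$ has a fixed squared norm in $[\theta,2\theta]$, and $f^*(x)=\lambda^\top x^{(k)}/(1+\|\lambda\|^2)$.

Reveal $\mathbf w$ to the predictor. The only unknown part of $\lambda^\top x^{(k)}$ is then $a\sum_j\zeta_j$, where $\zeta_j$ is the new subject's noise at the planted feature of group $j$. The $\zeta_j$ are independent given $\mathbf w$ and all observed predictors.

Conditioning on $\zeta_j\ge1/2$, or on $\zeta_j\le-1/2$, multiplies the density of the planted column by at most $1/0.3$. By the argument for (S.6), both conditional laws of group $j$ are within $1/4$ of pure noise in total variation on $\mathcal W$. Any estimate of $\zeta_j$ then errs by at least $1/2$ with probability at least $0.15$. So the expected posterior variance of $\zeta_j$ is at least $c$. Summing over the groups gives
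$$R^*\ge\frac{c(s-1)a^2}{(1+2\theta)^2}\ge\frac c\theta\min(1,d_k/n_k).$$
Since $K$ is fixed, the separate bounds combine to give (i), and hence the lower bound in (iii). ∎

### S5. Proof of Theorem 4

Lemma 1 with $t=\log n$ makes $\Delta_{kl}$ and $\Delta_{kk}$ smaller than a prescribed constant for all linked pairs, with probability at least $1-C/n$. Start from Lemma 3 at the seeds. Apply Lemma 2 once across each link used, and once more in (3.1). This shows that
$$\operatorname{err}_k(\hat U_k)\le C\min(1,\Delta_{kk})\quad\text{for all }k,$$
outside an event of probability at most $C/\bar m$. For exhaustive search, Lemma 3 gives this directly unless some $n_k<C_0(1+d_k)$, in which case the claimed bound is trivial.

Put $L=\Lambda/\sqrt\theta$ and $\tilde L_k=\hat U_k^\top L_k$. Let $\eta$ be the sum of all $\operatorname{err}_k(\hat U_k)$ and of $\|\tilde A_{kl}-\tilde L_k\tilde L_l^\top\|$ over the tree edges and the block $(1,1)$. By (S.1),
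$$E\min(1,\eta^2)\le C\Big(1/\bar m+\sum_kd_k/n_k\Big).$$

Suppose $\eta$ is below a small constant. Then each $\tilde L_k$ has singular values in $[(2\kappa)^{-1/2},\kappa^{1/2}]$. Write $(\tilde L_1\tilde L_1^\top)^{1/2}=\tilde L_1Q$ with $Q$ orthogonal. The matrix square root and inverse are Lipschitz on well-conditioned matrices. Induction along the tree therefore gives $\|G_k-\tilde L_kQ\|\le C\eta$, and so $\|\hat\Lambda/\sqrt\theta-LQ\|\le C\eta$.

The true imputation matrix is $B=L_k(I/\theta+L_O^\top L_O)^{-1}L_O^\top$. It has norm at most $\kappa$ and is unchanged when $L$ is replaced by $LQ$. It is locally Lipschitz in $L$, uniformly over the class, because $L_O^\top L_O\succeq I/\kappa$. With the truncation rule, the matrix $\hat B$ in (3.4) thus satisfies $\|\hat B-B\|\le C\min(1,\eta)$ for every value of $\eta$. As $\hat B-B$ has rank at most $2r$, the conditional risk is at most $2r(K\kappa+1)\|\hat B-B\|^2$. Taking expectations completes the proof. ∎

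### S6. A reduction with partial supervision

The next lemma shows that a sparse factor remains hidden when a proxy for it is supplied on some subjects. The conversion of bits to Gaussian variables follows Ma and Wu (2015), and the random rotation follows Brennan, Bresler and Huleihel (2018). The additional step is to set aside the average row and spend its signal only on the subjects that have a proxy.

**Lemma 4.** *Assume BPC. Let $N_2\to\infty$, $q_2=o(\sqrt{N_2})$, and $N_2^{c'}\le a^{-2}\le N_2$ for some fixed $c'>0$. Let $0\le\delta\le1$ and $m'\le n'$ satisfy*
$$n'a^4\log^2N_2\to0,\qquad m'\delta^2a^2\log N_2\to0 .$$
*We observe independent standard normal variables $\nu_1,\dots,\nu_{m'}$ and vectors $x_1,\dots,x_{n'}\in\mathbb R^{N_2}$. No polynomial-time test distinguishes the following hypotheses with vanishing error probabilities.*

- $H_0$: $x_i=e_i$.
- $H_1$: $x_i=a\mathbf 1_{I_2}h_i+e_i$, *where $h_i=\delta\nu_i+\sqrt{1-\delta^2}z_i$ for $i\le m'$, and $h_i=z_i$ otherwise.*

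*Here $I_2$ is a uniform set of size $q_2$, the $e_i$ and $z_i$ are standard normal, and all these quantities are independent of each other and of the $\nu_i$.*

*Proof. Parameters.* Put $t=4\sqrt{\log N_2}$, $\mu=(\log2)/t$, and $\omega=\mu^2/a^2$. The assumptions say that $n'=o(\omega^2)$ and $m'\delta^2=o(\omega)$. Define
$$\tau=\max\big\{\sqrt{n'}/\omega,\ \sqrt{m'\delta^2/\omega},\ 1/\log N_2\big\},\qquad q_1=\lfloor\tau\omega\rfloor,\qquad N_1=\lfloor q_1\omega/4\rfloor .$$
Then $q_1^2/N_1\sim4\tau\to0$, $n'=o(N_1)$, and $m'\delta^2=o(q_1)$. Eventually $N_2^{c'}\le N_1\le N_2^2$, so BPC applies with these parameters.

*Gaussian conversion.* Let $\phi$ be the standard normal density, and put
$$\chi(u)=(e^{\mu u-\mu^2/2}-1)\,1\{|u-\mu/2|\le t\}.$$
We have $|\chi|\le1$, and $\int\phi\chi=0$ by reflection about $\mu/2$. Replace each one in the binary matrix by a draw from $\phi(1+\chi)$, and each zero by a draw from $\phi(1-\chi)$. Rejection sampling does this in polynomial time, with negligible failure probability.

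A fair bit becomes $N(0,1)$. A planted one becomes a variable within $CN_2^{-8}$ of $N(\mu,1)$ in total variation. Up to total variation $o(1)$, we obtain $Y=Z$ under the null and $Y=\mu\mathbf 1_{I_1}\mathbf 1_{I_2}^\top+Z$ under the alternative. Here $Z$ is standard Gaussian and $|I_1|=q_1$.

*Rotation.* Put $Y_0=Y^\top\mathbf 1/\sqrt{N_1}$. Draw $Q$ uniformly among the $n'\times N_1$ matrices whose rows are orthonormal and orthogonal to $\mathbf 1$. The noise parts of $Y_0$ and $QY$ are independent standard Gaussian arrays, independent of $(Q,I_1,I_2)$. Under the alternative, their signal parts are $a_0\mathbf 1_{I_2}$ and $a_1z\mathbf 1_{I_2}^\top$, where eventually
$$a_0^2=\frac{\mu^2q_1^2}{N_1}\ge4a^2q_1,\qquad a_1^2=\frac{\mu^2q_1(1-q_1/N_1)}{N_1-1}\ge2a^2 .$$
The vector $z$ consists of $n'$ coordinates of a uniform point on the sphere of radius $\sqrt{N_1-1}$ in $\mathbb R^{N_1-1}$. By Diaconis and Freedman (1987, Theorem 1), its law is within $2(n'+3)/(N_1-n'-4)=o(1)$ of $N(0,I_{n'})$ in total variation.

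*Adding the proxies.* Draw $\nu_1,\dots,\nu_{m'}$, and pad them with zeros to form $\nu\in\mathbb R^{n'}$. Let $D$ be diagonal, with entries $a\sqrt{1-\delta^2}/a_1$ for $i\le m'$ and $a/a_1$ otherwise. Form
$$(a\delta/a_0)\,\nu Y_0^\top+DQY .$$
Given $\nu$, its noise columns are independent, with covariance $\Gamma=(a\delta/a_0)^2\nu\nu^\top+D^2$. We have $\|\Gamma\|\le\delta^2\|\nu\|^2/(4q_1)+1/2$, which is at most one with probability tending to one. On that event, add independent $N(0,I-\Gamma)$ noise to each column.

The noise is now standard Gaussian and independent of $\nu$. Under the alternative, the signal in row $i$ is $ah_i\mathbf 1_{I_2}^\top$. So the output is within $o(1)$ in total variation of $H_0$ or $H_1$, respectively, and a test between them would contradict BPC. ∎

The last lemma turns an accurate prediction into a test.

**Lemma 5.** *Let $\hat\beta$ and $\xi$ be observable random vectors. Under $H_0$, suppose that $\xi$ is centered Gaussian given $\hat\beta$. Under $H_1$, suppose there is a random vector $\beta$ such that $\xi$ is Gaussian with mean $\beta$ given $(\hat\beta,\beta)$. Let both conditional covariances be at most $3I$. Suppose also that, under $H_1$ and as $p\to\infty$, $\|\hat\beta-\beta\|=o_P(\|\beta\|)$ and $P(\|\beta\|^2\ge c\log p)\to1$. Then rejecting when $\hat\beta^\top\xi>\|\hat\beta\|(\log p)^{1/4}$ has vanishing error probabilities.*

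*Proof.* Take $0/0=0$. The ratio $\hat\beta^\top\xi/\|\hat\beta\|$ is $O_P(1)$ under $H_0$, and equals $\{1-o_P(1)\}\|\beta\|+O_P(1)$ under $H_1$. ∎

### S7. Proof of Theorem 3

Put $\omega=d_k/\log^2p_k$ and $\epsilon=\min(1,\omega/m_k)$. Suppose a polynomial-time predictor has worst-case risk $o(\epsilon)$. Choose $\delta$ so that $\delta^2=o(\epsilon)$, $\delta^2\ge\epsilon/\log p_k$, and the risk is $o(\delta^2)$. Choose $l$ with $n_{kl}=m_k$.

We will generate $n_v=\lceil\delta^{-2}\log p_k\rceil$ complete validation subjects in addition to the training data. Take the testing problem of Lemma 4 with
$$N_2=p_k-1,\quad q_2=s_k-1,\quad a^2=\theta/(s_k-1),\quad n'=n_k+n_v,\quad m'=m_k+n_v .$$
Here $\omega\asymp1/(a^2\log N_2)$, and $\omega$ grows polynomially by (C4). We have $m'\delta^2=o(\omega)$. Also $n_v\le1+\max(1,m_k/\omega)\log^2p_k=o(\omega^2)$, so $n'=o(\omega^2)$. The conditions of the lemma therefore hold.

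Use the $x_i$ as the features of source $k$ other than its first. Assign the rows with proxies to the subjects who have both $k$ and $l$, and to the validation subjects. Draw every response independently from $N(0,1)$, and draw a fresh $\nu_i$ for each subject who has $l$ but not $k$. Generate the first feature of source $l$ as $\sqrt{\theta/2}\,(y_i+\nu_i)$ plus noise, and make all other features noise. Under $H_1$ and given $I_2$, these data follow the family (S.3) exactly, with $\lambda=a\mathbf 1_{I_2}$.

Train $\hat f$. The function $f_0$ in (S.4) does not involve $\lambda$, so on the validation subjects we can compute the vectors $\hat\beta$ and $\xi$ with entries $\hat f-f_0$ and $y-f_0$. Under $H_0$, the function $f_0$ is the regression function. Then $\xi$ is centered Gaussian, with covariance at most $I$, and is independent of $\hat\beta$.

Under $H_1$, let $\beta$ have entries $f_\delta-f_0$. Then $\xi-\beta$ is centered Gaussian, with covariance at most $I$, and is independent of $(\hat\beta,\beta)$. By (S.4), $\|\beta\|^2\ge n_v\delta^2/64$ with probability tending to one. By Markov's inequality, $\|\hat\beta-\beta\|^2=o_P(n_v\delta^2)$. Lemma 5 now gives a test that contradicts Lemma 4. ∎

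### S8. Proof of Theorem 5

Suppose a polynomial-time rule is uniformly consistent. Add $n_v=\lceil\log p\rceil$ complete validation subjects. Including these, let $n'$ count the subjects with a source in $\mathcal U$. Let $m'$ count the validation subjects and the subjects with sources both inside and outside $\mathcal U$. The assumptions give the conditions of Lemma 4 with
$$N_2=|\mathcal U|(p-r+1),\qquad q_2=\lfloor|\mathcal U|s/2\rfloor,\qquad a^2=2\theta/s,\qquad\delta=1 .$$

Generate the first $r-1$ factors directly, and let $y$ be the first of them. In every source, feature $j<r$ has loading $\sqrt\theta$ on factor $j$. The last factor is the variable $h_i$ of Lemma 4. Divide the $N_2$ coordinates of $x_i$ equally among the sources in $\mathcal U$ to form their remaining features.

In a source outside $\mathcal U$, feature $r$ has loading $\sqrt\theta$ on the last factor, and later features are noise. Such a source can always be generated. If the subject also has a source in $\mathcal U$, then $h_i=\nu_i$ is known. Otherwise, we draw the last factor ourselves.

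Under $H_1$, the number of planted features in each source of $\mathcal U$ is hypergeometric and equals $\{1/2+o_P(1)\}s$. So the loading vector $\lambda_k$ of the last factor satisfies $\|\lambda_k\|^2=\{1+o_P(1)\}\theta$ in every source. With probability tending to one, the model given $I_2$ lies in $\mathcal P_0$.

Fix $k\in\mathcal U$ and $l\ne k$. Let $\xi$ stack the last $p-r+1$ features of source $k$ over the validation subjects, and let $\hat\beta$ stack their imputations from source $l$. Under $H_0$, the vector $\xi$ is standard Gaussian and independent of $\hat\beta$.

Under $H_1$, condition on $I_2$, and let $\beta$ stack the true conditional means given source $l$. The vector $\xi-\beta$ is Gaussian and independent of $(\hat\beta,\beta)$. With probability tending to one, its covariance for each subject is
$$I+\lambda_k\lambda_k^\top/(1+\|\lambda_l\|^2)\preceq3I .$$
Moreover, $\|\beta\|^2$ is $\|\lambda_k\|^2\|\lambda_l\|^2/(1+\|\lambda_l\|^2)$ times a $\chi^2_{n_v}$ variable, and so exceeds $\theta n_v/4$ with probability tending to one. Uniform consistency gives $\|\hat\beta-\beta\|^2=o_P(\theta n_v)$. Lemma 5 again gives a test that contradicts Lemma 4. ∎
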